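\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\Bin}{\mathrm{Bin}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Preventing False Discovery for Medians and Classifiers\\ Requires Fresh Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
About $\sqrt k$ samples suffice to estimate $k$ adaptively chosen means. This saving is known to extend to arbitrary estimators, at a cost that grows very slowly with the number of values the estimator can take. We show that it does not extend to real-valued estimators. Answering $k$ adaptively chosen median queries, each to within $\alpha$ in quantile, takes exactly $(1+o(1))k/(2\alpha)$ samples. The lower bound is unconditional and applies to every algorithm, private or not.

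We also determine when data can be reused to train classifiers. A sequence of $k$ adaptively chosen learning problems over a class $\cH$ can be solved with $o(k)$ samples if and only if $\cH$ has finite Littlestone dimension, and then $\tilde O(\sqrt k)$ samples suffice. For thresholds and halfspaces, no method improves on sample splitting by more than a logarithmic factor.

Finally, we show that medians with $R$ possible values require $\tilde\Omega(\min\{k,\sqrt{k\log^*R}\})$ samples, and that merely evaluating $k$ adaptively chosen linear classifiers in $\R^d$ requires $\Omega(\min\{d,\sqrt k\})$ samples.
\end{abstract}

\tableofcontents

\section{Introduction}

An analyst who chooses each question after seeing earlier answers can overfit a data set, even if every single analysis is sound. The classical remedy is \emph{sample splitting}: answer each question with data that has never been used. Its cost is linear in the number $k$ of questions.

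The central message of adaptive data analysis is that data can instead be reused. In the standard model, an \emph{oracle} holds $n$ samples from an unknown distribution $\cD$ and must give answers that are accurate for $\cD$. For statistical queries, which ask for the mean of a bounded function, $\tilde O(\sqrt k)$ samples suffice \cite{DFH15,BNS16}. Hardt and Ullman \cite{HU14} proved a polynomial lower bound, and Steinke and Ullman \cite{SU15} showed that $\sqrt k$ is optimal. The dependence on the accuracy has now been settled up to logarithms as well \cite{GLL26}.

Analysts also compute quantiles, run general estimators and fit models. Feldman and Steinke \cite{FS17} showed that arbitrary estimators reduce to \emph{median queries}. Such a query is a real-valued function $q$ of a record, and an answer is $\alpha$-accurate if it lies between the $\frac12-\alpha$ and $\frac12+\alpha$ quantiles of $q(\cD)$. Their oracle, and the later one of Blanc \cite{Bla23}, use about $\sqrt k$ samples times a slowly growing function of the size of the range of $q$. One might suspect that this factor is an artifact. A single median can be estimated at a cost independent of the range, and so can $k$ medians chosen in advance.

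Our first theorem shows that without a bound on the range, the entire saving disappears.

\begin{theorem}\label{thm:median}
Fix $\alpha\in(0,1/2)$ and $\beta\in(0,1)$. The number of samples necessary and sufficient to answer $k$ adaptively chosen median queries $\alpha$-accurately, with probability $1-\beta$, is
\[
(1+o(1))\,\frac{k}{2\alpha}.
\]
Moreover, for every $n$, no oracle with $n$ samples achieves this guarantee for $n+1$ queries.
\end{theorem}

No computational assumption is involved, and each query can be taken to ask for the median of one column of a table. For general real-valued estimators that take $m$ samples each, it follows that $\Theta(km)$ samples are necessary and sufficient (Corollary~\ref{cor:estimator}).

Next we consider model fitting. A \emph{learning query} for a class $\cH$ turns each record into a labeled example, with the promise that some member of $\cH$ fits the population perfectly. The oracle must return a classifier, of any form, with population error at most $\alpha$. It turns out that the possibility of reuse is governed by the Littlestone dimension of $\cH$, which is the optimal mistake bound for learning $\cH$ online.

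\begin{theorem}\label{thm:learning}
Fix $\alpha\in(0,1/2)$, $\beta\in(0,1)$ and a class $\cH$. Let $n(k)$ be the number of samples needed to answer $k$ adaptively chosen learning queries $\alpha$-accurately with probability $1-\beta$.
\begin{enumerate}
\item If $\cH$ has finite Littlestone dimension, then $n(k)=\tilde O(\sqrt k)$.
\item If $\cH$ has infinite Littlestone dimension, then $n(k)\ge k$.
\item If $\cH$ is the class of halfspaces in $\R^v$ and $\alpha\le1/8$, then $n(k)\ge(1-\beta)kv/(16\alpha)$.
\end{enumerate}
\end{theorem}

The first item follows from known private learners. Our contribution is the lower bounds. Sample splitting uses $O(k(v+\log(k/\beta))/\alpha)$ samples for a class of VC dimension $v$ \cite{Han16}. So for halfspaces with $v\ge\log k$ it is optimal up to a constant factor, simultaneously in $k$, $v$ and $\alpha$.

These attacks use integers whose size is a tower of exponentials. For a general finite range we prove that the cost of the range multiplies the cost of adaptivity.

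\begin{theorem}\label{thm:range}
There are constants $c,R_0>0$ such that the following holds for $k\ge2$ and $R\ge R_0$. Any oracle that answers $k$ adaptively chosen median queries with values in $\{0,\dots,R\}$, with accuracy $1/4$ and probability $1/2$, needs
\[
n\ \ge\ c\,\min\bigl\{k,\sqrt{k\log^*R}\bigr\}\big/\log^{3/2}k .
\]
\end{theorem}

The order structure of the reals also makes ordinary statistical queries hard, and here polynomially many bits are enough. The statistical queries in \cite{HU14,SU15} are decryption functions. We show that linear classifiers can take their place.

\begin{theorem}\label{thm:linear}
Suppose an oracle estimates $\Pr_{x\sim\cD}[\langle w,x\rangle\ge1]$ to within $1/10$ for $k$ adaptively chosen $w\in\R^d$, with probability $99/100$. Then $n=\Omega(\min\{d,\sqrt k\})$. This holds even if all coordinates are rationals with $O(k\log(2dk))$ bits.
\end{theorem}

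Up to logarithms, this matches the better of uniform convergence and noise addition.

\paragraph{Conclusion.}
No general method lets analysts reuse data across all the analyses that are easy to perform once. Two limits of our results should be stated plainly. The towers in the attack on medians are unavoidable, so it rules out a range-free guarantee without threatening computations on machine numbers. Also, for finite ranges we leave a gap of about $\sqrt{\log^*R}$ between the upper and lower bounds.

\subsection{Proof overview}

We follow the plan of Hardt and Ullman: identify a member of the oracle's sample, exclude that member from later queries, and repeat. Their attack spends about $n^2$ statistical queries to find each member. We find one with a single median query.

The tool is a random increasing sequence $y_1<\dots<y_M$ in which any few terms reveal almost nothing about their positions. The analyst hands these values to the people in the population, and the oracle sees those in its sample. Consider two unseen terms with no seen term between them. The oracle cannot tell them apart, so its answer exceeds each with nearly the same probability. Hence the answer almost never falls between them. An accurate median must fall somewhere inside the sequence, so it falls next to a seen term, and this names a member of the sample.

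A classifier need not point to any one value. But its average must rise from near $0$ to near $1$ along the sequence. A second moment calculation shows that it can rise only near a seen term, which again locates a member.

When the range is too small to give everyone a separate value, many people share each value. An answer then casts slight suspicion on everyone who holds the neighboring value, and we add up this evidence as in a fingerprinting code.

\subsection{Connection to privacy and reconstruction attacks}

Medians over an infinite range cannot be computed with differential privacy \cite{BNSV15}, and classes of infinite Littlestone dimension cannot be learned privately \cite{ALMM19}. Those results exclude one way to build an oracle. An accurate oracle need not be private, however, and a single violation of privacy does it little harm. Our attack shows that each answer gives away a new member of the sample. It therefore also yields a reconstruction attack in the sense of \cite{HU14}.

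\begin{theorem}\label{thm:privacy}
For all $n$, $\alpha\in(0,1/2)$ and $\xi>0$, there is an analyst who chooses $2n$ records and asks fewer than $n$ median queries, with the following property. Suppose the oracle holds a random half of the records, and with probability $1-\beta$ all its answers are $\alpha$-accurate for that half. Then with probability $1-\beta-\xi$, the analyst outputs at least $(1-2\alpha)n-2$ records, all held by the oracle.
\end{theorem}

\paragraph{Upper bounds for answering adaptive queries.}
Where private algorithms exist, composing them gives an accurate oracle. Appendix~\ref{app:upper} records this standard argument. With the learner of Lyu \cite{Lyu25} it gives the first item of Theorem~\ref{thm:learning}. With the median algorithm of Cohen et al.\ \cite{CLN23} it gives $\tilde O(\sqrt k\log^*R)$ samples in the setting of Theorem~\ref{thm:range}.

\subsection{Related work}

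The closest one-round arguments are the interior point fingerprinting codes of Bun, Nissim, Stemmer and Vadhan \cite{BNSV15} and the Ramsey argument of Alon, Livni, Malliaris and Moran \cite{ALMM19}. The idea that a learner's predictions can change only across a sample point comes from the latter. The sequences we use are the order-statistics-indistinguishable distributions of Gravin, Sun and Tang \cite{GST23}; we include a proof of their existence. Hiding queries with one-time pads is from \cite{HU14}. Removing users whose scores cross a threshold is from \cite{SU15}, and our integration by parts is of the kind used in \cite{BSU17,LT24}.

Cummings et al.\ \cite{CLN16} studied adaptively chosen learning tasks, and used sample compression to handle some classes that cannot be learned privately. Nissim et al.\ \cite{NSS18} proved limits on post hoc generalization, a stronger requirement than the accuracy we assume. Private learnability of all Littlestone classes is due to Bun, Livni and Moran \cite{BLM20}, and the optimal dependence on the dimension was found recently \cite{MY26,ST26}. We know of no earlier lower bound that is linear in $k$ for adaptive medians, or for adaptive learning of a fixed class.

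\section{Preliminaries}\label{sec:prelim}

We write $[M]=\{1,\dots,M\}$. Two random variables are \emph{$\eta$-close} if their total variation distance is at most $\eta$. Oracles and analysts are stateful, randomized and computationally unbounded. They play the following game.

\begin{framed}
\noindent The analyst chooses a distribution $\cD$ on a finite domain $\cX$.\\
The oracle receives independent samples $x_1,\dots,x_n\sim\cD$.\\
For $t=1,\dots,k$: the analyst sends a query $q_t$, and the oracle returns an answer $a_t$.
\end{framed}

A \emph{median query} is a function $q:\cX\to\R$. An answer $a\in\R$ is \emph{$\alpha$-accurate} if
\[
\Pr_{x\sim\cD}[q(x)<a]\le\tfrac12+\alpha
\quad\text{and}\quad
\Pr_{x\sim\cD}[q(x)>a]\le\tfrac12+\alpha .
\]
A \emph{learning query} for $\cH\subseteq\{0,1\}^{\cZ}$ is a function $q:\cX\to\cZ\times\{0,1\}$ such that some member of $\cH$ has error zero on $q(\cD)$. An answer $h:\cZ\to\{0,1\}$ is \emph{$\alpha$-accurate} if its error on $q(\cD)$ is at most $\alpha$.

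\begin{definition}
An oracle is \emph{$(\alpha,\beta)$-accurate for $k$ queries given $n$ samples} if, for every domain and every analyst, all $k$ answers are $\alpha$-accurate with probability at least $1-\beta$. The oracle may know the domain and a finite set containing all query values.
\end{definition}

\subsection{The ideal game}

Let $\pi$ be a distribution on a finite set $U$ of \emph{users}, and let $Y$ be a finite set of query values. In the \emph{ideal game} the oracle receives $n$ users drawn from $\pi$. We write $S$ for the set of these users and call them \emph{members}. In round $t$ the analyst chooses $f_t:U\to Y$, and the oracle sees only the restriction of $f_t$ to $S$. Accuracy refers to the distribution $f_t(\pi)$.

\begin{lemma}[following \cite{HU14}]\label{lem:ideal}
An $(\alpha,\beta)$-accurate oracle yields an oracle for the ideal game with the same parameters.
\end{lemma}
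\begin{proof}
Identify $Y$ with a cyclic group. An ideal analyst defines a real one as follows. Give each user $u$ the record $(u,\kappa_{u,1},\dots,\kappa_{u,k})$, with independent uniform keys in $Y$. Let $\cD$ be the law of the record of $u\sim\pi$. In round $t$, set $c_{u,t}=f_t(u)+\kappa_{u,t}$ and ask
\[
q_t(u,\kappa_1,\dots,\kappa_k)=c_{u,t}-\kappa_t .
\]
Then $q_t(\cD)=f_t(\pi)$. For $u\notin S$, the values $c_{u,t}$ are uniform and independent of $f_t$ and of the interaction so far. So an ideal oracle can simulate this game exactly, by drawing the members' keys and the other values $c_{u,t}$ itself.
\end{proof}

There are finitely many possible functions $q_t$. If each record lists the values of all of them, then every query just selects a column.

\subsection{Hiding sequences}

For a sequence $y$ and a set $I$ of indices, $y_I$ denotes the list of terms indexed by $I$, in order and without their indices.

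\begin{definition}
A random sequence of positive integers $y_1<\dots<y_M$ is \emph{$(r,\eta)$-hiding} if $y_I$ and $y_J$ are $\eta$-close whenever $|I|=|J|\le r$.
\end{definition}

\begin{lemma}[cf.\ \cite{GST23}]\label{lem:hiding}
For all $M,r\ge1$ and $\eta\in(0,1)$ there is an $(r,\eta)$-hiding sequence of length $M$ with values in $[R]$, where $\log^*R\le2r+\log^*(Mr/\eta)+O(1)$.
\end{lemma}
\begin{proof}
Let $K=\lceil r(r+1)/\eta\rceil+1$ and $\eta_s=s(s+1)/(K-1)$. We construct an $(s,\eta_s)$-hiding sequence by induction on $s$. For $s=0$, take $1,\dots,M$.

Let $a_1<\dots<a_M$ be $(s,\eta_s)$-hiding with values in $[A]$. Given $a$, draw $g_0$ uniformly from $[K^{A+1}]$ and each $g_i$ uniformly from $[K^{a_i}]$, all independently. Put $y_i=g_0+g_1+\dots+g_i$.

Take $I=\{i_1<\dots<i_m\}$ with $1\le m\le s+1$. The list $y_I$ is equivalent to
\[
y_{i_1},\quad y_{i_2}-y_{i_1},\quad\dots,\quad y_{i_m}-y_{i_{m-1}} .
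\]
Given $a$, these are independent sums, whose terms of largest range are $g_0,g_{i_2},\dots,g_{i_m}$. If such a term has range $[K^e]$, the other terms of its sum total at most $\sum_{j<e}K^j\le K^e/(K-1)$. Shifting a uniform element of $[K^e]$ by $w$ changes its law by at most $w/K^e$. So each sum is $\frac1{K-1}$-close to its term of largest range.

Thus $y_I$ is $\frac m{K-1}$-close to a randomized function of $(a_{i_2},\dots,a_{i_m})$, and this function depends on $I$ only through $m$. It follows that $y$ is $(s+1)$-wise hiding with error $\eta_s+2(s+1)/(K-1)=\eta_{s+1}$.

Finally, $y_M\le2K^{A+1}\le2^{2^B}$ for $B=\max\{A,K,4\}$. So each step adds at most two to the height of the tower.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $y$ be $(r,\eta)$-hiding, and let $w$ be computed from $y_I$ and independent coins. Let $J,J'$ be sets of equal size inside an interval of indices that avoids $I$, with $|I|+|J|\le r$. Then $(w,y_J)$ and $(w,y_{J'})$ are $\eta$-close.
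\end{lemma}
\begin{proof}
The set $J$ occupies the same positions in $I\cup J$ as $J'$ does in $I\cup J'$. So the two pairs are the same randomized function of $y_{I\cup J}$ and $y_{I\cup J'}$.
\end{proof}

For a sequence of length $2M+1$, say that a number $a$ \emph{exposes} $i\in[M]$ if $y_{2i-1}\le a<y_{2i+1}$. Every $a\in[y_1,y_{2M+1})$ exposes exactly one index.

\begin{lemma}\label{lem:expose}
Let $y$ be $(r,\eta)$-hiding of length $2M+1$. Suppose $a$ is computed from $(y_{2j})_{j\in I}$ and independent coins, where $|I|<r$. Then each $i\notin I$ is exposed with probability at most $\eta$.
\end{lemma}
\begin{proof}
The probability equals $\Pr[y_{2i-1}\le a]-\Pr[y_{2i+1}\le a]$. Apply Lemma~\ref{lem:swap} with $J=\{2i-1\}$ and $J'=\{2i+1\}$.
\end{proof}

\section{Lower bound for medians}\label{sec:median}

\subsection{Description of the attack}

We work in the ideal game. Fix $\theta\in(2\alpha,1]$ and $\eta>0$, and choose $M$ so large that $\theta k/M<\theta/2-\alpha$.

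\begin{framed}
\noindent The users are $[M]\cup\{\mathsf{lo},\mathsf{hi}\}$. Each $u\in[M]$ has mass $\theta/M$, and $\mathsf{lo},\mathsf{hi}$ have mass $(1-\theta)/2$ each. Let $T=\emptyset$. In each round $t$:
\begin{enumerate}
\item Draw a fresh $(n+1,\eta)$-hiding sequence $y$ of length $2M+1$, with values in $[R]$.
\item Let $f_t(u)=y_{2u}$ for $u\in[M]\setminus T$. Let $f_t=0$ on $T\cup\{\mathsf{lo}\}$, and $f_t(\mathsf{hi})=R+1$.
\item If the answer exposes some $u\in[M]$, add $u$ to $T$.
\end{enumerate}
\end{framed}

\subsection{Analysis of the attack}

\begin{claim}\label{clm:complete}
Every $\alpha$-accurate answer exposes a user.
\end{claim}
\begin{proof}
If $a<y_1$, the users with value above $a$ have mass at least
\[
\frac{1-\theta}2+\theta\Bigl(1-\frac kM\Bigr)>\frac12+\alpha .
\]
If $a\ge y_{2M+1}$, those with value below $a$ have mass at least $(1+\theta)/2>\frac12+\alpha$.
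\end{proof}

\begin{claim}\label{clm:sound}
Except with probability $kM\eta$, every exposed user is a member who was not already in $T$.
\end{claim}
\begin{proof}
Condition on the sample and on everything before a given round. The answer is then computed from the terms $y_{2u}$ with $u\in(S\cap[M])\setminus T$, of which there are at most $n$. Apply Lemma~\ref{lem:expose} and take a union bound over users and rounds.
\end{proof}

\subsection{Putting it together}

\begin{theorem}\label{thm:binomial}
If an oracle is $(\alpha,\beta)$-accurate for $k$ median queries given $n$ samples, then
\[
\Pr[\Bin(n,2\alpha)\ge k]\ \ge\ 1-\beta .
\]
\end{theorem}
\begin{proof}
By the two claims, with probability at least $1-\beta-kM\eta$ the attack finds $k$ distinct members in $[M]$. The number of samples that fall in $[M]$ has law $\Bin(n,\theta)$. Let $\eta\to0$ and then $\theta\to2\alpha$.
\end{proof}

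\begin{proof}[Proof of Theorem~\ref{thm:median}]
Theorem~\ref{thm:binomial} gives $n\ge k$. With Chebyshev's inequality it gives $2\alpha n\ge k-O(\sqrt k)$.

For the upper bound, let $\tau=k^{-1/8}$ and set aside $n_1=\lceil(k+k^{2/3})/(2\alpha-4\tau)\rceil$ samples. Use the rest to run the oracle of \cite{BNS16}, which answers $2n_1$ adaptive statistical queries to within $\tau$, with probability $1-1/k$, from $\tilde O(\sqrt{n_1}/\tau^2)=o(k)$ samples.

Given a query $q$, take an unused sample $x$ from the first part and propose $a=q(x)$. Estimate $\Pr[q<a]$ and $\Pr[q>a]$. Return $a$ if both estimates are at most $\frac12+\alpha-\tau$, and otherwise try again.

If all estimates are within $\tau$, then every returned answer is $\alpha$-accurate, and every $(\alpha-2\tau)$-accurate proposal is returned. Given the past, a proposal is distributed as a uniformly random quantile of $q(\cD)$. So it is $(\alpha-2\tau)$-accurate with probability at least $2\alpha-4\tau$. The oracle therefore fails with probability at most $1/k+\Pr[\Bin(n_1,2\alpha-4\tau)<k]=o(1)$.
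\end{proof}

Following \cite{FS17}, an \emph{$m$-sample estimator} is a function $\phi:\cX^m\to\R$. A valid answer is a $\frac14$-accurate median of $\phi(\cD^m)$.

\begin{corollary}\label{cor:estimator}
Answering $k$ adaptively chosen $m$-sample estimators with probability $1-\beta$ requires $(1-\beta)km/2$ samples. For fixed $\beta$, $(2+o(1))km$ samples suffice.
\end{corollary}
\begin{proof}
For the upper bound, apply Theorem~\ref{thm:median} to blocks of $m$ samples.

For the lower bound, run the attack with $\theta=\min\{1,2/m\}$ and $M=20k$, and move the mass of $\mathsf{hi}$ to $\mathsf{lo}$. Let $\phi_t$ return the first nonzero value of the round's query on its $m$ inputs, or $0$ if there is none. Lemma~\ref{lem:ideal} still applies, since $q_t$ determines $\phi_t$. We have $\Pr[\phi_t=0]\le(1-0.95\theta)^m<1/4$, so every valid answer exposes a user. As before, $1-\beta\le\Pr[\Bin(n,\theta)\ge k]\le2n/(mk)$.
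\end{proof}

\section{Lower bound for learning}\label{sec:learning}

\begin{definition}
A class $\cH$ \emph{contains $v$ independent thresholds} if for every $R$ there are points $z_{b,s}\in\cZ$, for $b\in[v]$ and $0\le s\le R$, with the following property. For all $s_1,\dots,s_v\in[R]$, some $h\in\cH$ has $h(z_{b,s})=1$ exactly when $s\ge s_b$.
\end{definition}

A class of Littlestone dimension $d$ contains $\lfloor\log_2d\rfloor$ thresholds on a common ordered set of that many points (Shelah and Hodges; see \cite{ALMM19}). So a class of infinite dimension satisfies the definition with $v=1$. Halfspaces in $\R^v$ contain $v$ independent thresholds: take $z_{b,s}=s\,e_b$ and the halfspace $\{z:\sum_bz_b/s_b\ge1\}$.

\subsection{Description of the attack}

Fix $\theta\in(0,1]$ and $\gamma\in(0,1)$, an even $N\ge2k/\gamma$, a large $m$ and a small $\eta>0$.

\begin{framed}
\noindent There are $v$ groups of users. Group $b$ consists of the users $(b,j)$ with $j\in[Nm]$, divided into $N$ consecutive blocks of size $m$. These users share mass $\theta$ equally, and one extra user has mass $1-\theta$. Initially every block is \emph{live}. In each round:
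\begin{enumerate}
\item For each $b$, draw a fresh $(n+2,\eta)$-hiding sequence $y^b$ of length $Nm$.
\item Give each user $(b,j)$ in a live block the point $z_{b,y^b_j}$. Label it $0$ in the first half of the group's live blocks and $1$ in the second half. Give all other users the example $(z_{1,0},0)$.
\item Receive $h$. For a live block $B$, let $\bar h(B)$ be the average of $h$ over its points. Two consecutive live blocks of a group form a \emph{jump} if their averages differ by at least $\gamma/N$.
\item In each group that has a jump, remove the two blocks of its first jump.
\end{enumerate}
\end{framed}

Every query is realizable by $\cH$. Each group always has an even number of live blocks, and at least $(1-\gamma)N$ of them.

\subsection{Analysis of the attack}

\begin{claim}\label{clm:flat}
A group without a jump contributes at least $\theta(1-\gamma)^2/(2v)$ to the error of $h$.
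\end{claim}
\begin{proof}
In such a group, the averages of all live blocks are within $\gamma$ of each other. Let $h_0$ and $h_1$ be their means over the blocks labeled $0$ and $1$. The error rate on the live blocks is $(h_0+1-h_1)/2\ge(1-\gamma)/2$, and these blocks have mass at least $(1-\gamma)\theta/v$.
\end{proof}

\begin{claim}\label{clm:jump}
Except with probability $kvN(N/\gamma)^2(2/m+4\eta)$, every jump contains a member.
\end{claim}
\begin{proof}
Fix a round and a group $b$. Condition on the sample, the past, and the sequences of the other groups. Then $h$ is computed from $y^b_I$, where $I$ indexes the members in the live blocks of group $b$.

Let $B,B'$ be consecutive live blocks that contain no member. The interval spanned by $B\cup B'$ avoids $I$, because any block between them has been removed. Write $X_j=h(z_{b,y^b_j})$. By Lemma~\ref{lem:swap}, there is a number $\mu\ge0$ such that $|\E[X_jX_{j'}]-\mu|\le\eta$ for all distinct $j,j'\in B\cup B'$. Expanding the square,
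\[
\E\bigl[(\bar h(B)-\bar h(B'))^2\bigr]
\le\frac{2m+\bigl(2m(m-1)-2m^2\bigr)\mu+4m^2\eta}{m^2}
\le\frac2m+4\eta .
\]
Apply Markov's inequality, and take a union bound over at most $kvN$ choices of round, group and pair.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:learning}]
The first item is proved in Appendix~\ref{app:upper}. For the others, note that the probability in Claim~\ref{clm:jump} tends to $0$ as $m\to\infty$ and $\eta\to0$. Also, the removed pairs of blocks are disjoint, so the members in them are distinct.

For the second item take $v=1$, $\theta=1$, and $\gamma$ with $(1-\gamma)^2/2>\alpha$. By Claim~\ref{clm:flat}, every accurate answer has a jump. So with positive probability there are $k$ distinct members, and $n\ge k$.

For the third item take $\theta=8\alpha$ and $\gamma=1/4$. A group without a jump now contributes more than $2\alpha/v$ to the error. So an accurate answer has jumps in at least $v/2$ groups. Hence
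\[
1-\beta\le\Pr[\Bin(n,8\alpha)\ge kv/2]\le\frac{16\alpha n}{kv}.\qedhere
\]
\end{proof}

\section{Lower bound for medians with a finite range}\label{sec:range}

We now use a hiding sequence whose parameters do not depend on $n$.

\subsection{Description of the attack}

Fix a number of \emph{levels} $\ell\ge2$. Put
\[
\eta=\frac1{100\ell},\qquad\Lambda=400\ln(100n\ell),\qquad\tau=\sqrt{352\,k\Lambda/\ell}.
\]
Let $\rho$ be the probability density on $[0,\Lambda]$ proportional to $e^{-s/\Lambda}$. It satisfies $\rho'=-\rho/\Lambda$ and $1/(2\Lambda)\le\rho\le2/\Lambda$.

\begin{framed}
\noindent There are $32n$ users of equal mass. Initially all are live and have score $0$. In each round:
\begin{enumerate}
\item Draw a fresh $(\ell,\eta)$-hiding sequence $y$ of length $2\ell+1$.
\item Draw $s_1,\dots,s_\ell\sim\rho$ independently, and let $p_i=e^{s_i}/\sum_je^{s_j}$.
\item Give each live user $u$ an independent level $g(u)\sim p$ and the value $y_{2g(u)}$. Give all other users the value $0$.
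\item If the answer exposes level $i$, add $\mathbf 1[g(u)=i]-p_i$ to the score of each live user $u$.
\item Remove every user whose score exceeds $\tau$.
\end{enumerate}
\end{framed}

\subsection{Analysis of the attack}

\begin{claim}\label{clm:innocent}
With probability at least $3/4$, fewer than a quarter of the users are ever removed.
\end{claim}
\begin{proof}
Let $W$ count the indices $j$ with $s_j\ge\Lambda-1$. Then $W\sim\Bin(\ell,q)$ with $q\ge1/(2\Lambda)$, and $\max_ip_i\le\min\{1,e/W\}\le2e/(W+1)$. Since $\E[1/(W+1)]\le1/(\ell q)$, we get $\E[\max_ip_i]\le11\Lambda/\ell$.

Condition on $S$ and fix $u\notin S$. Given the past and $p$, the level of $u$ is independent of the exposed level. So the score of $u$ is a martingale, with variance at most $11k\Lambda/\ell$ after $k$ rounds. By Kolmogorov's maximal inequality, $u$ is removed with probability at most $11k\Lambda/(\ell\tau^2)=1/32$.

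The members are at most a $1/32$ fraction of the users. So the expected fraction removed is at most $1/16$, and Markov's inequality gives the claim.
\end{proof}

\begin{claim}\label{clm:gain}
In each round, the expected increase in the total score of the members is at least
\[
\bigl(\Pr[\text{some level is exposed}]-0.06\bigr)/\Lambda .
\]
\end{claim}
\begin{proof}
Condition on the sample and the past, and let $S'$ be the set of live members. For $g:S'\to[\ell]$, let $f_i(g)$ be the probability that level $i$ is exposed when the members' levels are $g$. It does not depend on $s$. Define
\[
F_i(s)=\sum_gf_i(g)\prod_{u\in S'}p_{g(u)} .
\]
Since $\partial\ln p_j/\partial s_i=\mathbf 1[j=i]-p_i$, the expected increase given $s$ is $\sum_i\partial F_i/\partial s_i$. Integrate by parts in $s_i$ and drop the nonnegative boundary term at $\Lambda$:
\begin{equation}\label{eq:parts}
\E\Bigl[\frac{\partial F_i}{\partial s_i}\Bigr]\ \ge\ \frac1\Lambda\E[F_i]-\frac2\Lambda\E\bigl[F_i|_{s_i=0}\bigr].
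\end{equation}

If $g$ does not use level $i$, then $f_i(g)\le\eta$ by Lemma~\ref{lem:expose}. Hence $F_i\le\eta+np_i$. Now set $s_i=0$. If some other $s_j$ exceeds $\Lambda/400$, then $np_i\le1/(100\ell)$. The probability that none does is at most $200^{-(\ell-1)}\le1/(100\ell)$. Therefore $\E[F_i|_{s_i=0}]\le3/(100\ell)$. Summing \eqref{eq:parts} over $i$ proves the claim.
\end{proof}

\subsection{Putting it together}

\begin{proof}[Proof of Theorem~\ref{thm:range}]
While fewer than a quarter of the users have been removed, every $\frac14$-accurate answer lies in $[y_2,y_{2\ell}]$ and so exposes a level. By accuracy and Claim~\ref{clm:innocent}, each round exposes a level with probability at least $1/4$. By Claim~\ref{clm:gain}, the expected final score of the members totals at least $k/(6\Lambda)$. No score ever exceeds $\tau+1$. Thus
\[
n\ \ge\ \frac{k}{6\Lambda(\tau+1)}\ =\ \Omega\Bigl(\frac{\min\{k,\sqrt{k\ell}\}}{\Lambda^{3/2}}\Bigr).
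\]
By Lemma~\ref{lem:hiding}, the attack fits in $\{0,\dots,R\}$ whenever $\log^*R\ge C\ell$, for an absolute constant $C$. Take $\ell=\min\{k,\lfloor(\log^*R)/C\rfloor\}$, which is at least $2$ for $R\ge R_0$. We may assume $n\le k$, and then $\Lambda=O(\log k)$.
\end{proof}

\section{Lower bound for evaluating linear classifiers}\label{sec:linear}

Lemma~\ref{lem:ideal} is unavailable when queries must be halfspaces. In its place we use a threshold lying just above or just below a secret number. This hides the current bit, although later thresholds reveal it. Such temporary secrecy is enough for a fingerprinting attack.

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
We may assume $1\le n\le d/10^4$. Let $K=1000dk$. For $u\in[d]$, draw independent uniform digits $\kappa_{u,t}\in\{0,\dots,K-1\}$ and put $r_u=1+\sum_{t\le k}\kappa_{u,t}K^{-t}$. Let $\cD$ be uniform on the points $r_ue_u$. To assign bits $f(u)$ to the users in round $t$, ask the query $w$ defined by
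\[
\frac1{w_u}=1+\sum_{j<t}\kappa_{u,j}K^{-j}+c_{u,t}K^{-t},
\qquad c_{u,t}=\kappa_{u,t}+1-f(u).
\]
Then $\langle w,r_ue_u\rangle\ge1$ if and only if $f(u)=1$.

In each round, draw $p$ uniformly from $[0,1]$ and independent bits $b_u$ with mean $p$. Set $f(u)=b_u$ for live users and $f(u)=0$ for the others. Clip the answer $a$ to $[0,1]$ and add $(a-p)(b_u-p)$ to the score of each live user. Remove users whose score exceeds $\tau=100\sqrt k$.

For $u\notin S$, the digit $\kappa_{u,t}$ can be drawn in round $t$. Modify the process by instead drawing $c_{u,t}$ uniformly from $\{0,\dots,K-1\}$ and setting $\kappa_{u,t}=c_{u,t}-1+f(u)$. This changes the law of the process by at most $dk/K=0.001$. We analyze the modified process. In it, with probability at least $0.989$, every answer is within $1/10$ of the average of that round's $f$. Moreover, given the past and the bits of the live members, the answer is independent of $p$ and of the other bits.

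The score of a nonmember is therefore a martingale, and it exceeds $\tau$ with probability at most $k/\tau^2=10^{-4}$. So more than $d/20$ users are removed with probability at most $0.004$. By Hoeffding's inequality, the average of the $b_u$ is within $1/20$ of $p$ except with probability $2e^{-50}$. Hence in each round $|a-p|\le1/5$ with probability at least $0.98$, and $\E[(a-p)^2]\le0.06$.

It remains to apply the fingerprinting lemma of \cite{BSU17}, whose short proof we recall. Given the sample and the past, let $G(p)=\E[a\mid p]$. The expected increase in the members' total score is
\begin{align*}
\int_0^1p(1-p)G'(p)\,dp
&=\frac16+\int_0^1(G(p)-p)(2p-1)\,dp\\
&\ge\frac1{12}-\int_0^1(G(p)-p)^2\,dp .
\end{align*}
Averaging over the past and using Jensen's inequality, this is at least $1/12-0.06>1/50$. No score exceeds $\tau+1$, so $n(\tau+1)\ge k/50$ and $n=\Omega(\sqrt k)$.
\end{proof}

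\section{Lower bound for avoiding blatant non-privacy}

\begin{proof}[Proof of Theorem~\ref{thm:privacy}]
The simulation in Lemma~\ref{lem:ideal} does not depend on how the sample is drawn, so we may use the ideal game. Let $k=\lfloor(1-2\alpha)n\rfloor-1$, which we may assume is positive. Run the attack of Section~\ref{sec:median} for $k$ rounds on the users $[2n]$, with one change: the users added to $T$ receive the values $0$ and $R+1$ alternately.

In every round, each of these two values is held by at most $k/2<(\frac12-\alpha)n$ users. So an answer that is accurate for the sample lies in $[y_1,y_{4n+1})$ and exposes a user. By Claim~\ref{clm:sound} with $\eta=\xi/(2nk)$, the set $T$ ends up with $k$ distinct members and no one else, with probability at least $1-\beta-\xi$.
\end{proof}

\appendix
\section{Upper bounds from differential privacy}\label{app:upper}

An algorithm is $(\varepsilon,\delta)$-private if, for any two inputs differing in one record, the probabilities $P,P'$ of any output event satisfy $P\le e^\varepsilon P'+\delta$. We use three standard facts.
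\begin{enumerate}
\item Running a $(1,\delta)$-private algorithm on $m$ records, drawn with replacement from $n\ge2m$ records, is $(6m/n,O(\delta))$-private \cite{BNSV15}.
\item The adaptive composition of $k$ algorithms that are each $(\varepsilon,\delta)$-private is $(\varepsilon',(k+1)\delta)$-private with $\varepsilon'=O(\varepsilon\sqrt{k\log(1/\delta)})$, provided this bound is at most $1$ \cite{DRV10}.
\item Let $\varepsilon<1/3$ and $\delta<\varepsilon/4$. Suppose an $(\varepsilon,\delta)$-private algorithm selects a predicate from $n\ge C\varepsilon^{-2}\log(1/\delta)$ independent samples. Then the sample and population means of the predicate differ by $O(\varepsilon)$, except with probability $O(\delta/\varepsilon)$ \cite{BNS16}.
\end{enumerate}

\begin{lemma}\label{lem:upper}
Let $\delta=c\alpha\beta/k^2$ for a small absolute constant $c$. Suppose a $(1,\delta)$-private algorithm, given $m$ independent values of any one median or learning query, returns an $\alpha/2$-accurate answer with probability $1-\beta/(2k)$. Then some oracle is $(\alpha,\beta)$-accurate for $k$ such queries given
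\[
n=O\Bigl(\frac{m\sqrt{k\log(1/\delta)}}\alpha+\frac{\log(1/\delta)}{\alpha^2}\Bigr)
\]
samples.
\end{lemma}
\begin{proof}
Answer each query by running the algorithm on $m$ fresh draws from the empirical distribution. With probability $1-\beta/2$, all answers are $\alpha/2$-accurate for that distribution. By the first two facts, the whole transcript is $(c'\alpha,O(k\delta))$-private, where the constant $c'$ can be made as small as we like.

The accuracy of an answer is determined by the means of at most two predicates, each a function of the transcript. By the third fact, the sample and population means of each one differ by at most $\alpha/2$, except with probability $O(k\delta/\alpha)\le\beta/(4k)$. A union bound finishes the proof.
\end{proof}

For a class of Littlestone dimension $d$, Lyu \cite{Lyu25} gives such an algorithm with $m=\tilde O(d^5\log(k/(\beta\delta))/\alpha)$. So $n=\tilde O(\sqrt k\,d^5/\alpha^2)$ suffices, which proves the first item of Theorem~\ref{thm:learning}. For medians in $\{0,\dots,R\}$ and constant $\alpha$, Cohen et al.\ \cite{CLN23} give $m=O(\log^*R\cdot\log^2(k\log^*R/(\beta\delta)))$. So $n=\tilde O(\sqrt k\log^*R)$ suffices.

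\end{document}
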